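\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ic}{\ensuremath{\mathrm{I}^3}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Identifying the individuals who benefit from treatment,\\ with false discovery control under any randomized design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can we name the participants who benefit from a treatment when the trial was not randomized by independent coin flips? The interactive algorithm \Ic{} of Duan, Wasserman and Ramdas controls the false discovery rate (FDR) of such claims under independent fair coins, but its FDR can be nearly one under matched pairs. We give an interactive algorithm with finite-sample FDR control under \emph{every} known design, including those that react to observed outcomes. It covers the null of nonpositive effect, lets a learner use all the unmasked data, and contains \Ic{} and its cross-fitted variants as special cases. For blocked, clustered, rerandomized, biased-coin and response-adaptive trials, we give explicit filters that match an uncorrected plug-in rule up to a square-root margin. We also determine how far independence can be relaxed among balanced designs that ignore outcomes. The original \Ic{} remains asymptotically valid for reports of linear size if and only if the design has entropy $(1-o(1))n\log 2$. Some valid procedure matches the plug-in rule at that scale if and only if the mean squared correlation between assignments tends to zero.
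\end{abstract}

\section{Introduction}
A randomized trial shows one potential outcome per subject, so the effect on an individual is never observed. Duan, Wasserman and Ramdas \cite{dwr} showed that one can still list individuals who were affected, with a finite-sample bound on the expected fraction of mistakes. Their main theorem needs no model for the outcomes, and it allows an analyst to steer the search.

It does need independent fair coins. Experimenters often avoid these: they use strata and blocks, assign whole clinics, redraw unbalanced allocations, or favor the arm that is doing well. This paper removes the assumption on the design and studies what the removal costs in power. We begin by showing that the assumption matters.

\subsection{An illustrative example}\label{sec:example}
In \Ic, the analyst sees all covariates and outcomes $Y_i$ and chooses fitted values $\widehat m_i$. With $A_i$ the treatment indicator, subject $i$ is \emph{positive} if $(A_i-1/2)(Y_i-\widehat m_i)>0$ and \emph{negative} otherwise. She is told the numbers $P$ and $N$ of positive and negative candidates. She removes candidates one at a time, learning the assignment of each. As soon as $(1+N)/\max\{P,1\}\le\alpha$, the remaining positives are reported.

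Take $\alpha=0.2$ and 250 pairs, each with one treated member. Suppose nobody is affected and no residual is zero. The analyst removes the first member of each pair, which tells her the sign of the second. She then removes the negative second members. A report is made whenever at least five second members are positive, so the FDR exceeds $0.999$.

This design is outside the scope of the main theorem of \cite{dwr}. Their paired extension changes the question: it counts a pair as a mistake only if \emph{both} members are null. For claims about individuals, the obstacle is that a null subject may be tied by the design to a non-null one, whose missing outcome is unknown.

\subsection{Problem setup}
Subjects $i\in[n]$ have fixed covariates, which may include their index, and a fixed \emph{table} of real potential outcomes $(Y_i(0),Y_i(1))$. An assignment $a\in\{0,1\}^n$ produces the dataset $d(a)=(a,(Y_i(a_i))_{i\in[n]})$. We observe $d_0=d(A)=(A,Y)$. A \emph{design} is a known function $p$ such that, for every table,
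\begin{equation}\label{eq:design}
\PP(A=a)=p(d(a))\qquad\text{for all }a\in\{0,1\}^n.
\end{equation}
In a response-adaptive trial, $p$ is the product of the successive assignment probabilities. A design is \emph{static} if $p(a,y)$ does not depend on $y$, and \emph{balanced} if $\PP(A_i=1)=1/2$ for all $i$. The main theorem of \cite{dwr} assumes $p\equiv2^{-n}$.

Our default null hypothesis for subject $i$ is $Y_i(1)\le Y_i(0)$. The \emph{zero null} is $Y_i(1)=Y_i(0)$. If $\Hn$ is the set of nulls and $\R$ the reported set, then
\[
\FDP=\frac{|\R\cap\Hn|}{\max\{|\R|,1\}},\qquad \FDR=\E[\FDP].
\]
A procedure is \emph{valid} if $\FDR\le\alpha$ for every table. Random tables are covered by conditioning. So are the distributional nulls of \cite{dwr} when subjects have independent potential outcomes. The law of the data then depends only on the marginals, and the quantile coupling turns stochastic order into almost sure order.

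\subsection{Related problem: selection under exchangeability or at a subgroup level}
Conformal selection \cite{jc} and its weighted version \cite{wcs} control the FDR for positive individual effects in one arm, using the other arm for calibration. They rely on exchangeability, or on independent sampling with known propensities. Adaptive conformal selection \cite{acs} adds interaction, and optimized conformal selection \cite{optcs} allows training on the calibration data, both under exchangeability. Lee and Ren \cite{leeren} treat cluster trials under hierarchical exchangeability. Gui, Small and Ren \cite{gsr} extend interactive selection to matched sets with hidden bias, with errors counted over subgroups. The observational extension in \cite{dwr} allows unequal propensities but keeps independence. We know of no earlier individual-level guarantee for general designs.

\subsection{An overview of our procedure}
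For each subject we propose another assignment in which that subject changes arm, moving other subjects if the design requires it. Suppose the subject looks like a beneficiary but is in fact null. In the proposed dataset the same subject would look harmed. We measure how much it would stand out there, in the worst case over the unknown outcomes, and multiply by the Metropolis--Hastings ratio of the proposal.

\subsubsection{Related work in testing}
Sign counting and masking come from \cite{bc,adapt}. Flipping one null sign is the leave-one-out argument of \cite{bcs}; see \cite{zhang} for its use under dependence. That argument needs bounded odds for a sign given all the others, which fails in blocked designs. Our shares play the role of the budgets in \cite{cknock}, where one conditions on a statistic sufficient under the null. The numbers $ne_i$ below are compound e-values \cite{ebh,rb,iwr}, and the last randomization follows \cite{wcs,xr}. The ratio is due to Hastings \cite{hastings}, and Markov moves have been used for tests and knockoffs \cite{besag,metro}. Monotone scores for one-sided nulls appear in \cite{caughey,jc}. What we add is the use of moves through non-null subjects, and the resulting theory of designs.

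\subsubsection{Paper outline}
Section~\ref{sec:alg} gives the main theorem and an explicit filter. Section~\ref{sec:power} studies power and characterizes the designs that cost nothing asymptotically. Section~\ref{sec:adaptive} treats adaptive trials in which only the propensities were logged. Proofs are in the appendices.

\section{An interactive algorithm with FDR control under any design}\label{sec:alg}

\subsection{The MH-\texorpdfstring{\Ic}{I3} algorithm}
A \emph{question} is a pair $(f,f')$ of functions of a dataset, and its answer is $f(d_0)$. Usually $f'=f$. A \emph{share rule} $h$ maps each dataset $d$ to numbers $h_j(d)\ge0$ with $\sum_jh_j(d)\le1$. It may run any algorithm on all of $d$, and it should favor subjects who look harmed. Any private randomness of the analyst is independent of $A$.

Suppose $a'_i\ne A_i$. A \emph{completion of $a'$ for $i$} is a dataset $(a',y')$ such that $y'_j=Y_j$ whenever $a'_j=A_j$, and $y'_i$ is compatible with the null for $i$. For the default null this means $y'_i\ge Y_i$ if $A_i=1$, and $y'_i\le Y_i$ if $A_i=0$. For the zero null it means $y'_i=Y_i$. The outcomes of other moved subjects are unrestricted.

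\begin{algorithm}[ht]
\caption{The MH-\Ic{} procedure.}\label{alg:main}
\begin{enumerate}
\item The analyst, who knows the covariates and the design, asks finitely many questions. Each may depend on earlier answers.
\item She chooses a share rule $h$ and Markov kernels $K_1,\dots,K_n$ on $\{0,1\}^n$, where $K_i$ always changes coordinate $i$.
\item For each $i$ the computer draws $A^i\sim K_i(A,\cdot)$ and computes any number $e_i$ with
\[
0\le e_i\le\inf_{d'}\ \frac{p(d')K_i(A^i,A)}{p(d_0)K_i(A,A^i)}\;h_i(d')\;\one\{f'(d')=f(d_0)\text{ for every question asked}\},
\]
where $d'$ ranges over the completions of $A^i$ for $i$.
\item The analyst now sees everything and nominates a set $\R_0$. If it is nonempty, it is reported with probability $\min\{1,\alpha|\R_0|\min_{i\in\R_0}e_i\}$. Otherwise nothing is reported.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every design \eqref{eq:design}, every analyst and either null, Algorithm~\ref{alg:main} is valid. It remains valid if step 4 uses a fixed convex combination of the vectors $e$ obtained by several analysts who do not communicate before step 4.
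\end{theorem}

In Crossfit-\Ic, the algorithm \Ic{} is run at level $\alpha/2$ on each half of the sample, with the other half unmasked. MaY-\Ic{} also hides the outcomes of candidates, which gives control for the default null \cite{dwr}.

\begin{corollary}\label{cor:old}
Under independent fair coins, \Ic{} and Crossfit-\Ic{} are instances of Theorem~\ref{thm:main} for the zero null, and MaY-\Ic{} is an instance for the default null.
\end{corollary}

\subsection{An explicit filter without masking or cross-fitting}\label{sec:filter}
We next give an instance that needs no search over completions. Fix nominal treatment probabilities $\pi_j\in(0,1)$. Put $w_j(1)=(1-\pi_j)/\pi_j$ and $w_j(0)=1/w_j(1)$, and let $\bar w\ge1$ bound all these weights.

A \emph{learner} maps a dataset $d=(a,y)$ to scores $s_j^d:\{0,1\}\times\mathbb R\to\mathbb R$, with $s_j^d(1,\cdot)$ nondecreasing and $s_j^d(0,\cdot)$ nonincreasing. Define
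\begin{gather*}
S_j(d)=s_j^d(a_j,y_j),\qquad \widetilde S_j(d)=s_j^d(1-a_j,y_j),\\
P_d(t)=\#\{j:S_j(d)\ge t\},\qquad N_d(t)=\sum_jw_j(a_j)\one\{\widetilde S_j(d)\ge t\}.
\end{gather*}
We omit $d$ when $d=d_0$. Our benchmark is the \emph{plug-in rule}, which reports $\{j:S_j\ge t\}$ when $N(t)\le\alpha P(t)$. For $\pi_j=1/2$, $t>0$ and scores $(2a-1)(y-\widehat m_j)$, this is the criterion of \Ic{} without its $+1$. It is not valid in general.

Fix an integer $\kappa\ge1$, and call two datasets \emph{neighbors} if they differ in at most $\kappa$ subjects. Assume that $\|s_j^d-s_j^{d'}\|_\infty\le\gamma$ for all $j$ and all neighbors $d,d'$. Fixed scores have $\gamma=0$. Averaging any $[0,1]$-valued learner over all subsamples of size $\ell$ gives $\gamma\le\kappa\ell/n$. Fix also $D\ge\kappa\bar w$. The filter checks that
\begin{equation}\label{eq:check}
\kappa\bar w+\sup_t\{N(t-2\gamma)-N(t)\}\le D,
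\end{equation}
which is automatic for fixed scores. Subject $i$ is \emph{movable} if $A^i$ differs from $A$ in at most $\kappa$ places and the ratio in step 3 is at least $w_i(A_i)$ for every completion.

\begin{algorithm}[ht]
\caption{The MH filter.}\label{alg:filter}
\begin{enumerate}
\item Draw $U\sim\mathrm{Unif}[0,1]$ and, independently of $U$, the proposals $A^i\sim K_i(A,\cdot)$.
\item Put $c_j=N(S_j)$ and $G(k)=\alpha\,\#\{j:c_j\le k\}-k-U\sqrt{Dk}$ for $k\ge0$.
\item Let $k^-=\max\{k:G(k)\ge3D\}$ and $k^+=\max\{k:G(k)\ge-3D\}$. Report nothing if the first set is empty or \eqref{eq:check} fails.
\item Report $\R_0=\{\text{movable }i:c_i\le k^-\}$ with probability $\min\{1,\alpha|\R_0|/k^+\}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:filter}
Algorithm~\ref{alg:filter} is valid under every design. Suppose further that \eqref{eq:check} holds, all subjects are movable, and $t$ satisfies
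\begin{equation}\label{eq:margin}
N(t)+\sqrt{D\alpha P(t)}+3D\le\alpha P(t).
\end{equation}
Then, given the data and the proposals, the report contains $\{j:S_j\ge t\}$ with probability at least $1-13\sqrt{D/(\alpha P(t))}$.
\end{theorem}

The power statement holds dataset by dataset, so $t$ may be chosen in hindsight. When $\alpha P(t)/D\to\infty$, the filter matches the plug-in rule at level $(1-o(1))\alpha$. The learner is fitted once on the whole sample, both arms are eligible, and the level is not halved.

\begin{remark}\label{rem:fixed}
Suppose the scores and $t$ are fixed in advance and all subjects are movable. The shares $h_j(d)=w_j(a_j)\one\{\widetilde S_j(d)\ge t\}/N_d(t)$, with $0/0=0$, allow $e_i=1/(\kappa\bar w+N(t))$ whenever $S_i\ge t$. Hence these subjects may be reported whenever $(\kappa\bar w+N(t))/P(t)\le\alpha$. For matched pairs, the usual $+1$ becomes $+2$.
\end{remark}

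\begin{remark}
In a static design, a human analyst may first unmask any subjects she likes, one by one, and then choose the learner. She runs the filter on the subjects whose assignments remain undetermined, with moves for the conditional design. These moves change none of her answers, so Theorem~\ref{thm:main} applies. She cannot also view all outcomes, because a move through a second subject might change what she saw.
\end{remark}

\section{Power analysis across designs}\label{sec:power}

\subsection{Standard designs have short moves}
\begin{proposition}\label{prop:designs}
Kernels with the following properties exist.
\begin{enumerate}
\item[(a)] Let the design be static, with $\pi_i=\PP(A_i=1)\in(0,1)$. Suppose that for each $i$ the laws of $A$ given $A_i=1$ and given $A_i=0$ can be coupled to differ in at most $\kappa$ places. Then all subjects are movable. One may take $\kappa=1$ for independent coins, and $\kappa=2$ for complete, stratified, permuted-block or paired randomization. If these schemes assign clusters, multiply $\kappa$ by the largest cluster size.
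\item[(b)] Rerandomize \cite{mr} a design from (a) until $\|Z_n(A)\|\le r$. Suppose each move changes $Z_n$ by at most $\delta_n\to0$. Suppose also that, under the base design, $\|Z_n(A)\|$ converges to a continuous law with positive mass on $[0,r]$. Then, with the same $\pi_i$ and $\kappa$, all subjects are movable with probability tending to one.
\item[(c)] Efron's coin \cite{efron} picks the smaller arm with probability $q>1/2$ and breaks ties fairly. For $\pi_i=1/2$ and $\kappa=1+\lceil4(2q-1)^{-2}\log n\rceil$, all subjects are movable with probability at least $1-1/n$.
\end{enumerate}
\end{proposition}

An offset of order $\kappa$ cannot be avoided in general.

\begin{proposition}\label{prop:lower}
Suppose a static design treats each cluster as a whole, and all non-nulls lie in $g\ge1$ clusters. Then every valid procedure has $\PP(\R\ne\emptyset)\le2\alpha g$.
\end{proposition}

Consider fair coins on clusters of size $\kappa$, with the non-nulls filling whole clusters. A sure discovery then needs at least $\kappa/(2\alpha)$ non-nulls, however large their effects. By Remark~\ref{rem:fixed}, $P(t)\ge\kappa/\alpha$ suffices when $N(t)=0$.

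\subsection{How far can independence be relaxed?}
We first ask this of the unmodified \Ic. For a static design, let $\KL_n=n\log2-H(A)$, where $H$ is entropy in nats.

\begin{theorem}\label{thm:entropy}
Let $\alpha\le1/4$ and consider the zero null. For every static design, table, analyst and $m\ge1$, the output of \Ic{} satisfies
\[
\E[\FDP\,\one\{|\R|\ge m\}]\le\alpha+\frac{2\sqrt{n(\KL_n+1)}}{m}.
\]
Conversely, for any sequence of static designs with $\limsup\KL_n/n>0$, there are tables, analysts and $c>0$ such that $\limsup\E[\FDP\,\one\{|\R|\ge cn\}]>\alpha$.
\end{theorem}

For reports of linear size, \Ic{} is therefore asymptotically valid exactly when $\KL_n=o(n)$. Balanced complete randomization qualifies. Pairs, permuted blocks of fixed size and clusters of size at least two do not.

For general procedures a much weaker condition is decisive. Consider static balanced designs, weights $w_j\equiv1$, and integers $m=m_n\le n$ tending to infinity. Given $\alpha'\in(0,\alpha)$ and $b\in(0,1)$, call $t$ \emph{feasible} if
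\[
bm\le P(t)\le m/b\qquad\text{and}\qquad N(t)\le\alpha'P(t).
\]
The designs are \emph{lossless at scale $m$} if, for all $\alpha'$, $b$ and scores fixed in advance, some procedure is valid for every $n$ and has the following property. With probability tending to one, uniformly over tables, its report contains $\{j:S_j\ge t\}$ for every feasible $t$. Define
\[
r_n(m)=\max_{|J|=m}\frac1{m^2}\sum_{i,j\in J}\mathrm{Corr}(A_i,A_j)^2.
\]

\begin{theorem}\label{thm:iff}
Let $\alpha\le1/4$. A sequence of static balanced designs is lossless at scale $m_n$ if and only if $r_n(m_n)\to0$. If $\limsup r_n(m_n)=r>0$, the required procedure does not exist for any $\alpha'>\alpha/(1+r)$, once $b$ is small enough and the scores are $(2a-1)y$.
\end{theorem}

Only pairwise dependence matters here. If $\lambda$ is the largest eigenvalue of the correlation matrix, then $r_n(m)\le\lambda/m$. Balanced designs made of independent blocks of bounded size are thus lossless at every diverging scale, including those on which \Ic{} fails. The procedure that proves sufficiency is a corrected plug-in rule. It needs no short moves, but its scores must be fixed and its correction vanishes much more slowly than that of Theorem~\ref{thm:filter}.

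\section{Response-adaptive trials with logged propensities}\label{sec:adaptive}
Theorem~\ref{thm:main} covers every known adaptive policy. Its ratios can be tiny, though, if one changed assignment alters many later decisions. The policy may also be unavailable to the analyst. The next result needs only a log of the propensities.

Subjects arrive in the order $1,\dots,n$, with $n\ge2$. Before subject $i$ is assigned, the probability $\pi_i$ and a monotone score $s_i$ are chosen in any way from the unmasked past. Given that past, $A_i\sim\mathrm{Bernoulli}(\pi_i)$. Assume the weights are bounded by a known $\bar w$, and define $P$ and $N$ as before. Fix in advance a finite set $\mathcal T$ of thresholds, and put $\Lambda=\bar w\log(|\mathcal T|n^2)$.

\begin{theorem}\label{thm:adaptive}
After seeing all data, choose any $t\in\mathcal T$ with $P(t)\ge1$ and
\[
N(t)+5\sqrt{\Lambda\alpha P(t)}\le\alpha P(t),
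\]
and report $\{j:S_j\ge t\}$. Report nothing if there is no such $t$. This procedure is valid.
\end{theorem}

The margin has the form \eqref{eq:margin}, with a logarithm in place of $\kappa$. The policy need not be smooth or convergent. The proof adapts the exponential supermartingale method of Katsevich and Ramdas \cite{kr}.

\section{Summary}
Finite-sample FDR control for individual effects holds under any known design, and for standard designs it costs a lower-order margin. Among static balanced designs, entropy decides when the original \Ic{} survives, and pairwise correlation decides when any valid procedure can match the plug-in rule.

Our power results are relative to that rule, so they are useful only with informative scores. The constants are not optimized, and we have not run simulations. We also do not know whether the square-root term in \eqref{eq:margin} is necessary, since Proposition~\ref{prop:lower} forces only a term of order $\kappa$.

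\appendix
\section{Proofs of error control}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix the table and the analyst's private randomness, and write $p_a=p(d(a))$. Let $z(a)$ be her transcript of questions and answers when $A=a$. A transcript $z$ determines her choices $h^z$ and $K_i^z$. Write $a'\sim z$ if, for every question $(f,f')$ in $z$, the recorded answer equals $f'(d(a'))$. Two distinct transcripts first differ in their answers to a common question. Hence each $a'$ satisfies $a'\sim z$ for at most one $z$.

If $i\in\Hn$, the true dataset $d(A^i)$ is a completion of $A^i$ for $i$. The pair $(A,A^i)$ equals $(a,a')$ with probability $p_aK_i^{z(a)}(a,a')$, which cancels the denominator in step 3. Therefore
\[
\E e_i\le\sum_z\sum_{a'\sim z}\ \sum_{a:z(a)=z}p_{a'}K_i^z(a',a)\,h_i^z(d(a'))
\le\sum_z\sum_{a'\sim z}p_{a'}h_i^z(d(a')).
\]
Summing over nulls gives $\sum_{i\in\Hn}\E e_i\le\sum_z\sum_{a'\sim z}p_{a'}\le1$. Fixed convex combinations preserve this bound. Given everything before the last randomization, the expected FDP is at most
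\[
\alpha|\R_0\cap\Hn|\min_{i\in\R_0}e_i\le\alpha\sum_{i\in\Hn}e_i.
\]
Taking expectations completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:old}}
The analyst obtains outcomes and unmasked assignments by questions with $f'=f$. She obtains the number of positive candidates by a question with $f'=f+1$, in which the fitted values are constants. When she stops, let $K_i$ flip coordinate $i$ only. Let $h(d)$ be uniform on the remaining candidates that are negative in $d$, and zero if there are none.

Let $i$ be a reported subject. In every completion the residual of $i$ keeps its sign, so $i$ becomes negative, and no other subject changes. Each count of positives drops by one, which $f'$ restores. The assignment of $i$ was never revealed. Its outcome is unchanged under the zero null, and was never revealed in MaY-\Ic. Thus all answers match and the ratio is one, so we may take $e_i=1/(1+N)\ge1/(\alpha P)$. Step 4 then reports the same set with probability one.

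For two halves run at level $\alpha/2$, average the two vectors $e$. A subject reported from a half with $P$ reports gets $e_i\ge1/(\alpha P)$, so the union is reported with probability one. \qed

\subsection{Proof of validity in Theorem~\ref{thm:filter}}
Condition on $U$. Define $c_j(d)$ and $G_d$ for every dataset as in Algorithm~\ref{alg:filter}, and let $k(d)=\max\{k\ge0:G_d(k)\ge0\}$. The maxima exist because $G_d$ is upper semicontinuous, tends to $-\infty$ and has $G_d(0)\ge0$. Ask no questions, and take
\[
h_j(d)=\frac{w_j(a_j)\one\{N_d(\widetilde S_j(d))\le k(d)\}}{k(d)},
\]
with $h(d)=0$ if $k(d)=0$. Among subjects with a positive share, let $j^*$ minimize $\widetilde S_j(d)$. Their total weight is at most $N_d(\widetilde S_{j^*}(d))\le k(d)$, so $h$ is a share rule.

Suppose \eqref{eq:check} holds and $k^-$ exists; otherwise take $e=0$. For any neighbor $d'$ of $d_0$,
\begin{equation}\label{eq:N}
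N(t+\gamma)-\kappa\bar w\le N_{d'}(t)\le N(t-\gamma)+\kappa\bar w.
\end{equation}
An unchanged subject has $|S_j(d')-S_j|\le\gamma$, so \eqref{eq:N} and \eqref{eq:check} give $|c_j(d')-c_j|\le D$. Since $\alpha\kappa\le D$ and $\sqrt{D(k+D)}\le\sqrt{Dk}+D$, it follows that
\[
G_{d'}(k+D)\ge G(k)-3D,\qquad G(k+D)\ge G_{d'}(k)-3D.
\]
Applying these at $k^-$ and at $k(d')$ respectively yields $k^-+D\le k(d')\le k^+$.

Let $i\in\R_0$ and let $d'$ be a completion of $A^i$ for $i$. It is a neighbor of $d_0$. By monotonicity,
\[
\widetilde S_i(d')=s_i^{d'}(A_i,y_i')\ge s_i^{d'}(A_i,Y_i)\ge S_i-\gamma.
\]
Hence $N_{d'}(\widetilde S_i(d'))\le c_i+D\le k(d')$, and $h_i(d')\ge w_i(1-A_i)/k^+$. The ratio in step 3 is at least $w_i(A_i)=1/w_i(1-A_i)$. We may therefore take $e_i=\one\{i\in\R_0\}/k^+$, and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}
Fix $t$. For a null $i$ put $\xi_i=\one\{S_i\ge t\}$ and $\zeta_i=w_i(A_i)\one\{\widetilde S_i\ge t\}$. Let $\E_i$ denote expectation given the past, including $\pi_i$ and $s_i$. Write $\pi_i(1)=\pi_i$ and $\pi_i(0)=1-\pi_i$. Monotonicity gives
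\[
\E_i\xi_i=\sum_a\pi_i(a)\one\{s_i(a,Y_i(a))\ge t\}\le\sum_a\pi_i(a)\one\{s_i(a,Y_i(1-a))\ge t\}=\E_i\zeta_i.
\]
For $\epsilon\in(0,1)$ let $u=(1+\epsilon)^{\xi_i/\bar w}\ge1$ and $v=(1-\epsilon)^{\zeta_i/\bar w}\le1$. Both exponents lie in $[0,1]$, so
\[
uv\le u+v-1\le1+\epsilon(\xi_i-\zeta_i)/\bar w.
\]
Put $V(t)=\sum_{i\in\Hn}\xi_i$. Multiplying over the nulls and using $\sum_{i\in\Hn}\zeta_i\le N(t)$, we get
\[
\E\big[(1+\epsilon)^{V(t)/\bar w}(1-\epsilon)^{N(t)/\bar w}\big]\le1.
\]
Apply Markov's inequality for every $t\in\mathcal T$ and every $\epsilon=\sqrt{\Lambda/(\alpha\ell)}\le1/5$ with $\ell\in[n]$. With probability at least $1-1/n$, all these pairs satisfy $V(t)\log(1+\epsilon)+N(t)\log(1-\epsilon)\le\Lambda$, and hence
\[
V(t)\le\frac{1+\epsilon}{1-\epsilon}N(t)+\frac{(1+\epsilon)\Lambda}{\epsilon}.
\]
A reported threshold has $N(t)\le B:=\alpha P(t)$ and $B\ge25\Lambda$. Taking $\ell=P(t)$ gives $V(t)\le N(t)+3.7\sqrt{\Lambda B}\le B-1$, so $\FDP\le\alpha-1/n$ on this event. If $\alpha<1/n$, no report is possible. Otherwise $\FDR\le(\alpha-1/n)+1/n=\alpha$. \qed

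\section{Proofs for the power analysis}

\subsection{Proof of the power bound in Theorem~\ref{thm:filter}}
Put $B=\alpha P(t)$ and $k_0=B-\sqrt{DB}-3D\ge N(t)$. We may assume $B\ge169D$, so $k_0\ge0.9B$. Every $j$ with $S_j\ge t$ has $c_j\le k_0$. Thus $G(k_0)\ge3D$ and $k^-\ge k_0$ for every $U$, and $\R_0$ contains these subjects. Also $\alpha|\R_0|\ge k^-$. The probability of not reporting is therefore at most
\[
\E\Big[1-\frac{k^-}{k^+}\Big]\le\E\log\frac{k^+}{k^-}=\int_{k_0}^\infty\PP(k^-<x\le k^+)\,\frac{dx}{x},
\]
where only $U$ is random. The function
\[
\Psi(x)=\sup_{k\ge x}\frac{\alpha\,\#\{j:c_j\le k\}-k}{\sqrt{Dk}}
\]
does not depend on $U$. If $k^-<x$, then $\Psi(x)\le U+3\sqrt{D/x}$. If $x\le k^+$, then $\Psi(x)\ge U-3\sqrt{D/x}$. The probability in the integral is thus at most $6\sqrt{D/x}$, and the integral is at most $12\sqrt{D/k_0}\le13\sqrt{D/B}$. \qed

\subsection{Proof of Proposition~\ref{prop:designs}}
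(a) Let $\Gamma$ be the coupling, and let $K_i$ draw one member of the coupled pair given the other. For $a_i=1$ we have $p_aK_i(a,a')=\pi_i\Gamma(a,a')$ and $p_{a'}K_i(a',a)=(1-\pi_i)\Gamma(a,a')$. The ratio is thus $w_i(A_i)$ in both directions. For independent coins, couple by flipping $i$. For blocks with fixed numbers treated, swap $i$ with a uniformly chosen member of its block in the other arm. By symmetry this maps one conditional law to the other. For clusters, make the same moves on whole clusters.

(b) Keep the kernels. The ratio is unchanged when the proposal passes the balance criterion. All proposals pass if $\|Z_n(A)\|\le r-\delta_n$, and the conditional probability of this event tends to one.

(c) Cut $[n]$ into excursions at the times when the arms have equal size; the last may be unfinished. Let $K_i$ flip the excursion containing $i$. This is an involution that preserves probability, so the ratio is one. An excursion longer than $\kappa$ requires that the $\kappa-1$ increments of the absolute imbalance after its first step have nonnegative sum. Until the excursion ends, these are independent signs with mean $-(2q-1)$. By Hoeffding's inequality the probability is at most $\exp\{-(\kappa-1)(2q-1)^2/2\}\le n^{-2}$. Sum over starting times. \qed

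\subsection{Proof of Proposition~\ref{prop:lower}}
Let $C$ be one of the $g$ clusters and let $a\in\{0,1\}$. Modify the table by setting both potential outcomes of each $i\in C$ to $Y_i(a)$. The new null set is $C\cup\Hn$, and the data are unchanged when $C$ receives arm $a$. Validity for the modified table gives, under the original table,
\[
\E\left[\one\{C\text{ receives }a\}\frac{|\R\cap(C\cup\Hn)|}{\max\{|\R|,1\}}\right]\le\alpha.
\]
Sum over the $2g$ pairs $(C,a)$. The sets $C\cup\Hn$ cover $[n]$, so the sum is at least $\PP(\R\ne\emptyset)$. \qed

\subsection{Preliminaries to the converse results}
\begin{lemma}\label{lem:list}
Fix $0<\beta<\alpha'\le1/4$ and $0<b<(1-4\beta)/2$, and let $m\to\infty$. A list begins with $\ell=\lceil bm\rceil$ positive non-nulls, followed by between $m/2$ and $m$ nulls. The nulls carry signs $\pm1$ with any joint law and with average $Z$. Their order is uniformly random and independent of the signs. Then there is an initial segment, containing the $\ell$ non-nulls, such that:
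\begin{enumerate}
\item[(i)] its counts satisfy $(1+N)/P\le\alpha'$ with probability tending to one;
\item[(ii)] the fraction of nulls among its positives is $\beta(1+Z)^2+o_\PP(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $F=(1+Z)/2$ and $\phi=4\beta F^2\le4\beta<1$. End the segment after $x=\lfloor4\beta F\ell/(1-\phi)\rfloor$ nulls; for large $m$ we have $x\le m/2$. Given the signs, the number of positives among these nulls is hypergeometric, with mean $Fx$ and variance at most $m$. Hence
\[
P=\frac{\ell}{1-\phi}+o_\PP(m),\qquad N=\frac{4\beta F(1-F)\ell}{1-\phi}+o_\PP(m).
\]
Claim (i) follows from $4F(1-F)\le1$, and (ii) from $1-\ell/P=\phi+o_\PP(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}
\textbf{Upper bound.} Fix the table and the analyst's randomness. After \Ic{} stops, remove the remaining subjects in index order. List the signs of the nulls with nonzero residual in order of removal. Let $W\ge0$ be the largest sum of a final segment of this list. At a report, the number of positive nulls is at most $N+W$, so $\FDP\le\alpha+W/|\R|$.

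First let $A$ have the uniform law $Q$. Condition on the non-null assignments, which fixes all outcomes and residuals, and then on the assignments of nulls with zero residual. The remaining signs are uniform. The listed sequence determines the initial count of positives, so from it we can replay the analyst's choices and recover who had each sign. The map from sign vectors to sequences is thus a bijection, and the sequence is uniform. Hoeffding's maximal inequality gives $Q(W\ge x)\le e^{-x^2/(2n)}$, so $\E_Qe^{W^2/(4n)}\le2$.

We now change measure, as in \cite{rz}. The divergence of the design from $Q$ is $\KL_n$. The Donsker--Varadhan inequality $\E g\le\KL_n+\log\E_Qe^g$ gives $\E W^2\le4n(\KL_n+\log2)$, and the bound follows.

\textbf{Converse.} Pass to a subsequence with $\KL_n\ge\delta n$ for some $\delta>0$, and put $m=\lceil\delta n/2\rceil$. Let $g_k$ be the average of $\log2-H(A_i\mid A_I)$ over sets $I$ of size $k$ and $i\notin I$. The $g_k$ are nondecreasing and lie in $[0,\log2]$. The chain rule gives $\sum_{k<n}g_k=\KL_n$. Hence $\delta n\le ng_{n-m}+m\log2$, and $g_{n-m}\ge\delta/2$ for large $n$.

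A sign with mean $\mu$ has entropy at least $\log2-|\mu|$, by concavity. So there is a set $J$ of size $m$ with
\[
\frac1m\sum_{i\in J}\E|\mu_i|\ge\frac\delta2,\qquad\text{where }\mu_i=\E[2A_i-1\mid A_{J^c}].
\]
Give the subjects in $J$ potential outcomes $(0,0)$ and all others $(0,1)$. The outcomes reveal $A_{J^c}$. For $i\in J$ the analyst chooses a nonzero residual with the sign of $\mu_i$, breaking ties arbitrarily. The average null sign $Z$ then has $\E Z\ge\delta/2$.

Choose $\beta<\alpha$ with $\beta(1+\delta/2)^2>\alpha$, and take $b$ and $\ell$ as in Lemma~\ref{lem:list} with $\alpha'=\alpha$. The analyst makes $\ell$ non-nulls positive and the rest negative. She removes the negative non-nulls first, and then the nulls in random order. With probability tending to one, \Ic{} stops no later than at the segment in the lemma. Stopping earlier adds only nulls to the report. By Jensen's inequality,
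\[
\E[\FDP\,\one\{|\R|\ge b\delta n/2\}]\ge\beta\,\E(1+Z)^2-o(1)\ge\beta(1+\delta/2)^2-o(1).
\]
The limit exceeds $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:iff}}
Write $\sigma_i=2A_i-1$ and $r_n=r_n(m)$, so that $\E\sigma_i\sigma_j=\mathrm{Corr}(A_i,A_j)$.

\textbf{Sufficiency.} We show that reporting the largest set $\{j:S_j\ge t\}$ with $t$ feasible, and nothing if there is none, gives
\begin{equation}\label{eq:cheb}
\FDR\le\alpha'+17b^{-2}r_n^{1/8}.
\end{equation}
The required procedure does this when the right side is at most $\alpha$, and reports nothing otherwise.

Let $J_a(t)=\{i\in\Hn:s_i(a,Y_i(a))\ge t\}$. A member of $J_a(t)$ is counted in $P(t)$ if $A_i=a$. By monotonicity it is counted in $N(t)$ if $A_i\ne a$. The number $V(t)$ of nulls with $S_i\ge t$ therefore satisfies
\[
V(t)-N(t)\le\sum_{i\in J_1(t)}\sigma_i-\sum_{i\in J_0(t)}\sigma_i.
\]
For feasible $t$ we also have $|J_a(t)|\le P(t)+N(t)\le L:=\lceil2m/b\rceil$.

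If $|J|\le m$, Cauchy--Schwarz gives $\E(\sum_J\sigma_i)^2\le m^2r_n^{1/2}$. Splitting a set with $|J|\le L$ into at most $2L/m$ such pieces gives $\E|\sum_J\sigma_i|\le\delta L$, where $\delta=2r_n^{1/4}$.

For each $a$, the sets $J_a(t)$ are initial segments of a fixed ordering. Put $q=\lceil\delta^{-1/2}\rceil$. A segment of length at most $L$ extends one of length $\lceil jL/q\rceil$, with $0\le j<q$, by at most $L/q$ subjects. The largest absolute sum over these segments thus has mean at most $(q-1)\delta L+L/q\le2L\sqrt\delta$. Hence $\FDR\le\alpha'+4L\sqrt\delta/(bm)$. Since $L\le3m/b$, this proves \eqref{eq:cheb}.

\textbf{Necessity.} Pass to a subsequence with $r_n\to r>0$, and let $J$ attain the maximum defining $r_n$. If $\sigma'$ is an independent copy of $\sigma$, then $\E(m^{-1}\sum_J\sigma_i'\sigma_i)^2=r_n$. So there are fixed signs $u_i$ for which $Z_0=m^{-1}\sum_Ju_i\sigma_i$ has $\E Z_0=0$ and $\E Z_0^2\ge r_n$. Choose $\beta\in(\alpha/(1+r),\alpha')$. Take $b$ so small that Lemma~\ref{lem:list} applies and $\beta(1+r-8b)>\alpha$.

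Give $\ell=\lceil bm\rceil$ fixed members of $J$ potential outcomes $(-m,m)$. For the other members set $Y_i(0)=Y_i(1)=u_i\rho_i$, where $\rho$ is a uniformly random ranking by $1,\dots,m-\ell$. Set all outcomes outside $J$ to zero. With scores $(2a-1)y$, positive thresholds select initial segments of the list in the lemma, whose null signs are $u_i\sigma_i$. Their average satisfies $|Z-Z_0|\le2\ell/m$, so
\[
\E(1+Z)^2\ge1+r_n-8\ell/m.
\]
With probability tending to one, the segment in the lemma is feasible, and the required procedure reports its positives. These include every non-null, so any further report increases the FDP. Averaged over $\rho$, the FDR is thus at least $\beta(1+r-8b)-o(1)$. For large $n$ it exceeds $\alpha$ for some table, which contradicts validity. \qed

\end{document}
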